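# Divergent Weights, Convergent Networks: Gradient Flow and SGD on the True Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of deep neural networks on the true risk, the expected squared error under a continuous data distribution, for activations such as the logistic, tanh, softplus or GELU function. The weights may diverge, and the true risk is not known to be definable in an o-minimal structure. We prove that for almost every smooth target the learned function converges along every gradient flow trajectory, outside a set of times of density zero. In particular, its time average converges. The limit function is determined by the limit of the risk. The same holds with high probability for stochastic gradient descent with suitable decreasing step sizes. No boundedness, overparameterization or good initialization is assumed. We also prove a Kurdyka–Łojasiewicz inequality for expected losses at level zero which holds out to infinity. It gives, for every target, a threshold below which the true risk is driven to zero. This removes the definability hypothesis from the divergence theorem of Kranz, Gallon, Dereich and Jentzen for these activations.

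## 1 Introduction

Most convergence theorems for neural network training assume that the parameters stay bounded [7, 8, 14]. This assumption can fail, because the set of functions realized by a fixed architecture is not closed [22]. Kranz, Gallon, Dereich and Jentzen [16] showed that it fails for every well-initialized gradient flow that fits a nonlinear polynomial with a sufficiently large smooth network, provided that the risk is definable in an o-minimal structure. Their experiments suggest that divergence is common. This raises a basic question:

> When the weights escape to infinity, does training still converge?

For a finite dataset the risk is definable, and much is now known about its gradient flow [9, 16, 21]. The true risk, which stochastic gradient descent (SGD) with fresh samples minimizes, is an integral of a definable function. In [16] its definability is a hypothesis. To our knowledge, this hypothesis has not been verified even for one hidden layer of tanh neurons and uniform data on an interval.

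### 1.1 Contributions

Our main result is a **convergence theorem in function space** (Theorem 2.6). Fix any architecture. For almost every smooth target,

- the learned function converges along every gradient flow trajectory, outside a set of times of finite logarithmic measure;
- two runs with the same limiting risk learn the same function;
- both statements extend to SGD, with high probability.

The exceptional set of targets does not depend on the initialization or on the algorithm. Divergent weights occur for open sets of targets (Example 2.7), so genericity does not reduce the theorem to the bounded case.

Our second result is a **gradient inequality for expected losses** (Theorem 3.3). It implies that, for every target, the true risk has no generalized critical value in some interval $(0,\varepsilon)$. The divergence theorem for polynomial targets follows for the true risk, without assuming that this risk is definable (Corollary 3.5).

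The proofs have two ingredients.

- We work with **prepared functions**. These are products of a definable function and a positive $C^r$ function of bounded definable quantities. The class is closed under integration (Theorem 3.2), and it admits smooth data that are not definable at all.
- A prepared function has finitely many **smooth models** which capture its critical points at infinity (Lemma C.2). Sard's theorem, applied to pairs of models, separates the critical values of different limit functions.

Section 2 states the convergence theorem and Section 3 the gradient inequality. Section 4 concludes. The proofs are in the Appendix.

### 1.2 Related work

The closest work is [16], which rests on Kurdyka's gradient inequality [17] and on D'Acunto's finiteness theorem for generalized critical values [6]; see also [18]. Do, Jentzen and Kuckuck [9] proved that gradient trajectories of definable functions converge in direction. The preprint [21] proves that they do not oscillate, which for a finite dataset implies that each prediction converges in $[-\infty,\infty]$. These results require a definable objective.

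Integrals of globally subanalytic functions are definable [4, 5]. This kind of tameness underlies convergence results for bounded iterates on the true risk of ReLU-type networks [3, 14]. It does not cover activations built from the exponential function when the weights are unbounded. See [15] for the general problem of integration in o-minimal structures.

Several ideas are borrowed. Lemma B.1 is a version with parameters of Rosenlicht's asymptotic integration in Hardy fields of finite rank [24]; compare [1, 20]. We use the cellular form of the Yomdin–Gromov lemma due to Binyamini and Novikov [2]. Separating critical values by a generic perturbation is a classical device of Morse theory. Selecting a curve of smallest slope comes from [17], and the martingale argument for SGD follows [23].

### 1.3 Limitations and outlook

We do not prove that the true risk is definable. We also do not prove that its generalized critical values are finite in number, or that its gradient flows converge in direction. At positive risk levels we obtain Hausdorff dimension zero in place of finiteness. We do not know whether the exceptional targets and exceptional times in Theorem 2.6 can be removed.

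The limit function need not be optimal, and the threshold $\varepsilon$ is not explicit. The activation must be $C^1$ and belong to a structure as in Definition 2.1. This covers all $C^1$ activations listed in [16], but not ReLU. Our SGD statements need small, decreasing step sizes.

## 2 Convergence of the learned function

We refer to [11] for cell decomposition, definable choice and the monotonicity theorem. We write $|\cdot|$ for the Euclidean norm, and *smooth* means $C^\infty$.

**Definition 2.1 (Definable functions).** Fix a polynomially bounded o-minimal structure $\mathcal S_0$ on the real field in which $\exp|_{[0,1]}$ is definable. Let $\mathcal S$ be the structure generated by $\mathcal S_0$ and $\exp$. It is o-minimal [12, Theorem B]. *Definable* means definable in $\mathcal S$ with real parameters.

The logistic, tanh, softplus, swish, Mish, ELU and softsign functions are definable for every choice of $\mathcal S_0$. If $\mathcal S_0$ is the field of reals with multisummable series [12], then so are the error function and GELU.

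**Definition 2.2 (Networks and true risk).** Let $\mathcal N_\theta\colon\mathbb R^n\to\mathbb R^m$, $\theta\in\mathbb R^d$, be the response of a fully connected feedforward network with affine output layer and $C^1$ definable activation $\psi$. Let $d\mu=p_0p_1\,dx$ be a probability measure, where $p_0\ge0$ is definable with bounded support and $p_1\colon\mathbb R^n\to(0,\infty)$ is smooth. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)=L^2(\mu;\mathbb R^m)$. The *true risk* of a target $f\in L^2(\mu)$ is the $C^1$ function
$$\mathcal L_f(\theta)=\|\mathcal N_\theta-f\|^2 .$$

**Definition 2.3 (Critical sequences and descent paths).** Let $F\colon\mathbb R^d\to[0,\infty)$ be $C^1$.

(i) A sequence $(\theta_j)$ is *critical with value* $c\in\mathbb R$ if $F(\theta_j)\to c$ and $(1+|\theta_j|)|\nabla F(\theta_j)|\to0$. The set $K(F)$ of these values is the set of *generalized critical values*.

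(ii) A measurable map $\Theta\colon[0,\infty)\to\mathbb R^d$ is a *descent path* if $F(\Theta(t))$ converges in $\mathbb R$ and
$$\int_0^\infty|\nabla F(\Theta(t))|^2\,dt<\infty,\qquad \sup_{t\ge0}\frac{|\Theta(t)|}{\sqrt{1+t}}<\infty .$$

A *gradient flow* is a solution of $\Theta'=-\nabla F(\Theta)$ on $[0,\infty)$. For *SGD*, let $(x_k,y_k)$ be i.i.d. with $x_k\sim\mu$, with $y_k$ bounded and with $\mathbb E[y_k\mid x_k]=f(x_k)$. Put
$$\theta_{k+1}=\theta_k-\eta_k\nabla_\theta|\mathcal N_\theta(x_k)-y_k|^2\big|_{\theta=\theta_k},\qquad \eta_k=\eta\,(k+1)^{-\gamma}.$$
With $t_k=\sum_{j<k}\eta_j$, the *SGD path* is given by $\Theta(t)=\theta_k$ for $t_k\le t<t_{k+1}$.

**Proposition 2.4 (Examples of descent paths).**

(i) *Every gradient flow of a nonnegative $C^1$ function is a descent path.*

(ii) *Let $\psi$ be $C^2$ with $\psi'$ and $\psi''$ bounded. There is $\gamma_0<1$, depending only on the architecture, with the following property. Let $\gamma\in(\gamma_0,1]$, $\theta_0\in\mathbb R^d$ and $\delta,\varepsilon>0$. For all sufficiently small $\eta>0$, the SGD path is a descent path of $\mathcal L_f$ with probability at least $1-\delta$. With probability at least $1-\delta-\mathcal L_f(\theta_0)/\varepsilon$, it is a descent path whose limiting risk is less than $\varepsilon$.*

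*Proof.* See Appendix A. ∎

The hypothesis of (ii) holds for the logistic, tanh, softplus, swish, Mish and GELU functions.

**Definition 2.5 (Regular and random targets).** A map $\mathbb R^n\to\mathbb R^m$ is *regular* if it is the sum of a smooth map and a bounded definable map. A *random target* is a series
$$f=f_0+\sum_{k\ge1}\xi_kg_k,$$
where $f_0$ is regular, the $g_k$ are smooth with dense span in $L^2(\mu)$, the $\xi_k$ are independent real random variables with densities, and $\sum\xi_kg_k$ converges almost surely in $C^\infty$.

For example, one may add to any regular $f_0$ an arbitrarily small multiple of a Gaussian process with squared exponential kernel.

**Theorem 2.6 (Convergence of the learned function).** *For every regular target $f$, the set $K(\mathcal L_f)$ has Hausdorff dimension zero. If $f$ is a random target, then almost surely there are definable functions $\mathcal N^c\in L^2(\mu)$, $c\in K(\mathcal L_f)$, such that the following holds for all $q\in[1,2)$.*

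(i) *Every critical sequence with value $c$ satisfies $\mathcal N_{\theta_j}\to\mathcal N^c$ in $L^q(\mu)$.*

(ii) *For every descent path $\Theta$, the limit $c=\lim_{t\to\infty}\mathcal L_f(\Theta(t))$ belongs to $K(\mathcal L_f)$. There is a set $E\subseteq[0,\infty)$ with $\int_E\frac{dt}{1+t}<\infty$ such that, in $L^q(\mu)$,*
$$\lim_{t\to\infty,\ t\notin E}\mathcal N_{\Theta(t)}=\mathcal N^c\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\int_0^T\mathcal N_{\Theta(t)}\,dt=\mathcal N^c .$$

*Proof.* See Appendix C. ∎

The proof uses only that $(\theta,x)\mapsto\mathcal N_\theta(x)$ is $C^1$ and definable. It therefore also covers convolutional, residual and attention architectures with this property.

**Example 2.7 (Divergence for an open set of targets).** Take one logistic neuron, $\mathcal N_\theta(x)=a\psi(wx+b)+c$, and let $\mu$ be uniform on $[0,1]$. In the coordinates $z=(\alpha,w,c,s)=(ae^b,w,c,e^b)$, the response is
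$$M_z(x)=\frac{\alpha e^{wx}}{1+se^{wx}}+c .$$
Networks correspond to $s>0$, but $M_z$ is analytic near $z_0=(1,1,0,0)$. Its partial derivatives at $z_0$ are $e^x,xe^x,1,-e^{2x}$, which are linearly independent.

Hence there is a closed ball $B$ around $z_0$ such that, for all $f$ near $M_{z_0}$ in $L^2(\mu)$, the function $\|M_z-f\|^2$ has positive definite Hessian on $B$ and is smaller at $z_0$ than on $\partial B$. Its unique critical point in $B$ depends continuously on $f$ and equals $z$ when $f=M_z$. So this point has $s<0$ for a nonempty open set of targets.

For these targets, a gradient flow started near $z_0$ stays in $B\cap\{s>0\}$, which contains no critical point. Accumulation points of the flow are critical, so $|\Theta(t)|\to\infty$.

## 3 A gradient inequality for expected losses

The following class replaces the definable functions in all our arguments.

**Definition 3.1 (Prepared functions).** Let $X$ be definable and $r\ge1$. Let $\mathcal B^r(X)$ be the set of functions $U\circ\Phi$, where $\Phi\colon X\to\mathbb R^l$ is bounded and definable, $l$ is arbitrary, and $U\in C^r(\mathbb R^l)$. A *unit* is such a function with positive infimum. Let $\mathcal P^r(X)$ be the set of products $Gu$, where $G\colon X\to[0,\infty]$ is definable and $u\in\mathcal B^r(X)$ is a unit. A function is *prepared* if it belongs to $\mathcal P^r(X)$ for every $r$.

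The map $\Phi$ need not be continuous, and $U$ need not be definable.

**Theorem 3.2 (Integration).** *If $F\colon\mathbb R^d\times\mathbb R^n\to[0,\infty]$ is prepared, then so is $\theta\mapsto\int_{\mathbb R^n}F(\theta,x)\,dx$.*

*Proof.* See Appendix B. ∎

In particular, the expectation of any nonnegative definable loss under any definable density, such as a Gaussian mixture, is prepared.

**Theorem 3.3 (Gradient inequality at level zero).** *Let $F\colon\mathbb R^d\to[0,\infty)$ be prepared and $C^1$. There are $\varepsilon>0$ and a definable increasing $C^1$ function $\chi\colon(0,\varepsilon)\to(0,\infty)$ with $\chi(0+)=0$ such that the following holds.*

(i) *If $0<F(\theta)<\varepsilon$, then $(1+|\theta|)^2\,\chi'(F(\theta))\,|\nabla F(\theta)|\ge1$.*

(ii) $K(F)\cap(0,\varepsilon)=\emptyset$.

(iii) *Every gradient flow that enters $\{F<\varepsilon\}$ satisfies $F(\Theta(t))\to0$. Either it converges to a zero of $F$, or $|\Theta(t)|\to\infty$.*

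*Proof.* See Appendix D. ∎

The restriction to level zero is necessary for prepared functions, because every positive smooth function on a compact cube is prepared.

**Corollary 3.4 (Threshold for the true risk).** *For every $f\in L^2(\mu)$ there is $\varepsilon>0$ such that $K(\mathcal L_f)\cap(0,\varepsilon)=\emptyset$. Every descent path with limiting risk less than $\varepsilon$ satisfies $\mathcal N_{\Theta(t)}\to f$ in $L^2(\mu)$.*

*Proof.* See Appendix D. ∎

**Corollary 3.5 (Divergence for polynomial targets).** *Let $\psi$ be the logistic, tanh, softplus, swish, Mish or GELU function, and let $f\colon\mathbb R^n\to\mathbb R^m$ be a polynomial of degree $k\ge2$. Assume that some hidden layer has at least $m\big(\binom{k+n}{n}-n\big)$ neurons, that all earlier layers have at least $n$, and that all later layers have at least $m$. Then there is $\varepsilon>0$ such that every gradient flow that enters $\{\mathcal L_f<\varepsilon\}$ satisfies*
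$$\mathcal L_f(\Theta(t))\to0\qquad\text{and}\qquad|\Theta(t)|\to\infty .$$
*SGD as in Proposition 2.4 has these two properties with probability at least $1-\delta-\mathcal L_f(\theta_0)/\varepsilon$. The set $\{\mathcal L_f<\varepsilon'\}$ is nonempty for every $\varepsilon'>0$.*

*Proof.* Under these hypotheses, [16, Theorems 3.4 and 3.5] give $\mathcal L_f>0$ everywhere and $\inf\mathcal L_f=0$. Neither statement assumes that the risk is definable. Corollary 3.4 and Proposition 2.4 give $\mathcal L_f(\Theta(t))\to0$. Since $\mathcal L_f$ has a positive minimum on each compact set, $|\Theta(t)|\to\infty$. ∎

## 4 Conclusion

Divergence of the weights is compatible with convergence of training on the true risk. For almost every smooth target, gradient flow and SGD select a limit function, and the limiting risk identifies it (Theorem 2.6). For every target, a sufficiently small risk is driven to zero (Corollary 3.4). Both results rely on a property that is weaker than definability and is preserved by taking expectations.

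# Appendix

## A Descent paths

*Proof of Proposition 2.4.* (i) Along a gradient flow, $F(\Theta(t))$ is nonincreasing and $\int_0^\infty|\nabla F(\Theta)|^2\,dt\le F(\Theta(0))$. By Cauchy–Schwarz, $|\Theta(t)|\le|\Theta(0)|+\sqrt{tF(\Theta(0))}$. The same estimates are used in [16].

(ii) Write $\mathcal L=\mathcal L_f$, and let $\Gamma_k$ be the stochastic gradient at step $k$. Its conditional mean is $\nabla\mathcal L(\theta_k)$. The data, $\psi'$ and $\psi''$ are bounded. So the chain rule gives a constant $C$ and an exponent $p\ge1$, the latter depending only on the architecture, such that
$$|\Gamma_k|\le C(1+|\theta_k|)^p,\qquad|\nabla^2\mathcal L(\theta)|\le C(1+|\theta|)^p .$$
Put $\kappa=p+p^2/2$ and $\gamma_0=(\kappa+1)/(\kappa+2)$. Let $\eta\le1$ and $R\ge1+3|\theta_0|$, and let $T$ be the first $k$ with $|\theta_k|>R\sqrt{1+t_k}$.

For $k<T$, both $|\Gamma_k|$ and $|\theta_{k+1}|$ are $O_R((1+t_k)^{p/2})$. Hence $\eta_k^2|\Gamma_k|^2$ and the second order Taylor remainder of $\mathcal L$ between $\theta_k$ and $\theta_{k+1}$ are at most
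$$b_k=C_R\,\eta_k^2(1+t_k)^\kappa .$$
Since $2\gamma-\kappa(1-\gamma)>1$, the sum $b=\sum_kb_k$ is finite and tends to $0$ with $\eta$. It follows that
$$Z_k=\mathcal L(\theta_{k\wedge T})+\sum_{j<k\wedge T}\eta_j|\nabla\mathcal L(\theta_j)|^2+\sum_{j\ge k}b_j$$
is a nonnegative supermartingale. Also, $W_k=\sum_{j<k\wedge T}\eta_j(\Gamma_j-\nabla\mathcal L(\theta_j))$ is a martingale with $\mathbb E|W_k|^2\le b$.

For $k\le T$, Cauchy–Schwarz gives $|\theta_k|\le|\theta_0|+\sqrt{t_kZ_k}+|W_k|$. Thus $T<\infty$ forces $\sup Z_k>R^2/9$ or $\sup|W_k|>R/3$. The maximal inequalities yield
$$\mathbb P(T<\infty)\le\frac{9(\mathcal L(\theta_0)+2b)}{R^2},\qquad\mathbb P\big(\sup_kZ_k\ge\varepsilon\big)\le\frac{\mathcal L(\theta_0)+b}{\varepsilon}.$$
Choose $R$ with $9(\mathcal L(\theta_0)+2)/R^2\le\delta/2$, and then $\eta$ so small that $b\le\min(1,\varepsilon\delta/2)$. Almost surely $Z_k$ converges. On $\{T=\infty\}$ this implies that $\sum\eta_j|\nabla\mathcal L(\theta_j)|^2<\infty$ and that $\mathcal L(\theta_k)$ converges to a limit at most $\sup Z_k$. ∎

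**Lemma A.1.** *For every descent path $\Theta$ of $F$ there is a set $E$ with $\int_E\frac{dt}{1+t}<\infty$ such that $\varrho(t)=(1+|\Theta(t)|)|\nabla F(\Theta(t))|$ tends to $0$ as $t\to\infty$ outside $E$. The set $E$ has density zero, and $\lim F(\Theta(t))\in K(F)$.*

*Proof.* By definition, $\int_0^\infty\varrho^2\frac{dt}{1+t}<\infty$. Choose $T_j\uparrow\infty$ with $\int_{T_j}^\infty\varrho^2\frac{dt}{1+t}\le2^{-j}j^{-2}$, and take $E=\bigcup_j\{t\ge T_j:\varrho(t)>1/j\}$. The first claim follows from Chebyshev's inequality.

The measure of $E\cap[S,T]$ is at most $(1+T)\int_{E\cap[S,\infty)}\frac{dt}{1+t}$, so $E$ has density zero. Any sequence of times tending to infinity outside $E$ gives a critical sequence. ∎

## B Proof of Theorem 3.2

### Idea of proof

We integrate one variable at a time. A positive definable function is piecewise comparable to the derivative of a definable function (Lemma B.1). Using the latter as a coordinate turns the integral into a definable factor times the average of a unit over $(0,1)$. A cellular parametrization shows that such an average is again a unit (Lemma B.2). It is this second step that gives control of derivatives in $\theta$.

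Let $\mathbb U$ be a sufficiently saturated elementary extension of $\mathcal S$. For $a,b\in\mathbb U$, write

- $a\preceq b$ if $|a|\le k|b|$ for some $k\in\mathbb N$, and $a\asymp b$ if $a\preceq b\preceq a$;
- $a\prec b$ if $k|a|<|b|$ for all $k\in\mathbb N$, and $a\sim b$ if $a-b\prec b$.

We use three known results.

**(F1)** [12, Theorem B]. The definable closure of a subset of $\mathbb U$ consists of the values of terms built from its elements with $\mathcal S_0$-definable functions, $\exp$ and $\log$.

**(F2)** (Valuation inequality, [10, §5] and [12]). Let $\mathbb R\subseteq M\subseteq M'\subseteq\mathbb U$ be closed under $\mathcal S_0$-definable functions, with $M'$ finitely generated over $M$ in this sense. Then the value group of $M'$ modulo that of $M$ is finite-dimensional over the field of exponents. In particular, for every infinite sequence $(a_k)$ in $M'\setminus\{0\}$, some finite product $\prod|a_k|^{\lambda_k}$ with real exponents, not all zero, is $\asymp$ an element of $M$.

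**(F3)** (Cellular parametrization, [2]). Let $X\subseteq(0,1)^s$ and $\Phi\colon X\to(0,1)^l$ be definable, and let $r\in\mathbb N$. Then $X$ is the union of the images of finitely many definable maps $\varphi\colon C\to X$ with the following properties. The domain $C$ is a product of $s$ factors, each equal to $(0,1)$ or to a point. The $i$-th component of $\varphi$ depends only on the first $i$ coordinates and is strictly increasing in the $i$-th. Both $\varphi$ and $\Phi\circ\varphi$ are $C^r$ with bounded derivatives up to order $r$.

We also use that a function on an open cube with bounded derivatives up to order $r+1$ extends to a $C^r$ function on the ambient space. A *band* is a cell of the form $\{(\theta,y):\theta\in B,\ \alpha(\theta)<y<\beta(\theta)\}$.

**Lemma B.1.** *Let $X\subseteq\mathbb R^d\times\mathbb R$ and $G\colon X\to(0,\infty)$ be definable. Then $X$ has a finite partition into cells such that on each band there are a definable function $Q$, of class $C^1$ in $y$, and a constant $k$ with $k^{-1}G\le\partial_yQ\le kG$.*

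*Proof.* Fix $(\theta,y)\in X(\mathbb U)$. Let $M$ be the definable closure of $\mathbb R$ and $\theta$. Assume $y\notin M$, and let $H$ be the definable closure of $M\cup\{y\}$. Recall that an $M$-definable property of an element $a\notin M$ holds on an *$M$-interval* around $a$, that is, an open interval with endpoints in $M\cup\{\pm\infty\}$.

It follows that $\partial(h(y))=h'(y)$, for $M$-definable $h$, defines a derivation of $H$ with kernel $M$. If $a\in H\setminus M$, then by the exchange property every element of $H$ has the form $h(a)$, and $\partial(h(a))=h'(a)\,\partial a$. Write $a^\dagger=\partial a/a$. Call $a\in H$ *new* if $a\not\asymp c$ for all $c\in M$.

We claim that $g=G(\theta,y)$ satisfies $g\asymp\partial h$ for some $h\in H$. Suppose that it does not.

**Step 1: If $a$ is new and $u\in H$ with $u\preceq1$, then $\partial u\prec a^\dagger$.**

We may assume $a>0$. Write $u=h(a)$. If the assertion fails, there are $k\in\mathbb N$ and an $M$-interval around $a$ on which $h$ is $C^1$, $|h|\le k$ and $|zh'(z)|\ge1/k$. Since $a$ is new, this interval contains $[a,e^{3k^2}a]$. By the mean value theorem, $s\mapsto h(e^sa)$ changes by at least $3k$ on $[0,3k^2]$. This contradicts $|h|\le k$.

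**Step 2: For every $a\in H\setminus M$ there is $c\in M$ such that $a-c$ is new.**

Suppose not. The element $b=g/\partial a$ is new, since $b\asymp c\in M$ would give $g\asymp\partial(ca)$. Put $\rho=\partial a/b^\dagger$. For each $c\in M$ there is $c'\in M$ with $a-c\asymp c'$. Step 1, applied to the new element $b$ and to $u=(a-c)/c'$, gives $\rho\prec a-c$.

Write $\rho=h(a)$ and suppose that $|h'(a)|>1/k$ for some $k\in\mathbb N$. On some $M$-interval around $a$, the function $h$ is then $C^1$, has no zero, and satisfies $|h'|>1/k$. This interval contains $[a-k|\rho|,a+k|\rho|]$, on which $h$ must change sign. This is impossible, so $\partial\rho\prec\partial a$. But then $\partial(b\rho)=b\,\partial a+b\,\partial\rho\sim g$, contrary to our assumption on $g$.

**Step 3: If $a$ is new and $b=g/a^\dagger$, then $b^\dagger\prec a^\dagger$.**

Put $w=b^\dagger/a^\dagger$, so that $\partial b=wg$. This excludes $w\asymp1$. If $w\succ1$, then Step 1 gives $b\,\partial(1/w)\prec g$. Hence $\partial(b/w)\sim g$, which is also excluded.

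**Step 4: There is $M'\subseteq H$ as in (F2) which contains $y$ and $g$ and is closed under $\partial$.**

By (F1), $g$ lies in the last member of a finite tower $M=M_0\subset\dots\subset M_s$ of the following kind. Each $M_i$ is generated under $\mathcal S_0$-definable functions by $M_{i-1}$ and one element $z_i\notin M_{i-1}$. Here $z_1=y$, and each later $z_i$ is the exponential or logarithm of an element of $M_{i-1}$.

If $M_{i-1}$ is closed under $\partial$, then $\partial z_i\in M_i$. Every element of $M_i$ is $h(z_1,\dots,z_i)$ for a function $h$ that is $\mathcal S_0$-definable over $M$. The tuple $(z_1,\dots,z_i)$ is $\mathcal S_0$-independent over $M$, so $h$ is $C^1$ near it. By the chain rule, $M_i$ is closed under $\partial$. Take $M'=M_s$.

**Step 5: The contradiction.**

By Step 2 we can choose new elements
$$a_0=y-c_0,\qquad a_{k+1}=\log|a_k|-c_{k+1}\qquad(c_k\in M).$$
We have $a_{k+1}\succ1$, since otherwise $a_k\asymp e^{c_{k+1}}\in M$. Therefore $a_{k+1}^\dagger=a_k^\dagger/a_{k+1}\prec a_k^\dagger$. The elements $b_k=g/a_k^\dagger$ satisfy $b_{k+1}=b_ka_{k+1}$, and Step 3 gives
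$$b_k^\dagger=b_{k+1}^\dagger-a_{k+1}^\dagger\sim-a_{k+1}^\dagger .$$

We show by induction that each $a_k^\dagger$ is $\asymp$ an element of $M'$. This is clear for $a_0^\dagger=1/a_0$. If $a_k^\dagger\asymp e\in M'$, then $g/e=ub_k$ with $u\asymp1$. By Step 1, $u^\dagger\prec a_{k+1}^\dagger$. Hence $(g/e)^\dagger\in M'$ satisfies $(g/e)^\dagger\sim-a_{k+1}^\dagger$.

It follows that each $a_{k+1}=a_k^\dagger/a_{k+1}^\dagger$ is $\asymp$ an element of $M'$. By (F2) there is a nontrivial relation $\prod|a_k|^{\lambda_k}=cu$ with $c\in M$ and $u\asymp1$. Thus $\sum\lambda_ka_k^\dagger=u^\dagger$. Let $j$ be the least index with $\lambda_j\ne0$. The left side is $\asymp a_j^\dagger$, while the right side is $\prec a_j^\dagger$ by Step 1. This contradiction proves the claim.

So every point of $X(\mathbb U)$ lies either on the graph of a definable function of $\theta$ (when $y\in M$), or in a set $\{k^{-1}G\le\partial_yQ\le kG\}$ with $Q$ definable and $k\in\mathbb N$. By saturation, finitely many of these sets cover $X$. Take a cell decomposition compatible with them, on whose cells the functions $\partial_yQ$ are continuous where defined. No band lies in a graph, so the lemma follows. ∎

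The class $\mathcal B^r$ contains the bounded definable functions. It is closed under definable substitutions and under applying a $C^r$ function to finitely many of its members. It is also closed under gluing along finite definable partitions, since indicator functions of definable sets are bounded and definable.

**Lemma B.2.** *If $u\in\mathcal B^{r+2}(B\times(0,1))$, then $\theta\mapsto\int_0^1u(\theta,s)\,ds$ belongs to $\mathcal B^r(B)$.*

*Proof.* Write $u=U\circ\Phi$. After a definable change of $\theta$ and a rescaling of $\Phi$, we may apply (F3) of order $r+2$ to $B\times(0,1)$ and $\Phi$. Decompose $B\times(0,1)$ into cells compatible with the images of the charts. It suffices to integrate over one band $\{\alpha(\theta)<s<\beta(\theta)\}$.

This band lies in the image of a chart $\varphi(p,\tau)=(\bar\varphi(p),\zeta(p,\tau))$ with $\tau\in(0,1)$. The map $\bar\varphi$ is injective, so $p(\theta)=\bar\varphi^{-1}(\theta)$ is bounded and definable. The increasing function $\zeta(p(\theta),\cdot)$ maps an interval $(\tau_0(\theta),\tau_1(\theta))$ onto $(\alpha(\theta),\beta(\theta))$, and $\tau_0,\tau_1$ are bounded and definable. Put
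$$V(p,\tau)=\int_0^\tau U(\Phi(\varphi(p,\sigma)))\,\partial_\sigma\zeta(p,\sigma)\,d\sigma .$$
This function has bounded derivatives up to order $r+1$, so it has a $C^r$ extension. The integral over the band equals $V(p(\theta),\tau_1(\theta))-V(p(\theta),\tau_0(\theta))$. ∎

*Proof of Theorem 3.2.* The class $\mathcal P^r$ is closed under gluing. It is closed under sums, because
$$G_1u_1+G_2u_2=(G_1+G_2)\big(\lambda u_1+(1-\lambda)u_2\big),$$
where $\lambda=G_1/(G_1+G_2)$ if $0<G_1+G_2<\infty$ and $\lambda=0$ otherwise. By Tonelli's theorem it suffices to show that $Gu\in\mathcal P^{r+2}(\mathbb R^{d+1})$ implies $\int Gu\,dy\in\mathcal P^r(\mathbb R^d)$.

The sets where $G=0$ or $G=\infty$ contribute definable functions. On the remaining set apply Lemma B.1, and consider one band. There $Q(\theta,\cdot)$ maps the fiber onto an interval of definable length $\ell(\theta)\in(0,\infty]$. Where $\ell=\infty$, the integral is infinite.

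Elsewhere, let $Q_-(\theta)$ be the left endpoint of that interval. Define $Y(\theta,s)$ for $s\in(0,1)$ by $Q(\theta,Y)=Q_-(\theta)+s\ell(\theta)$. The integral over the fiber equals
$$\ell(\theta)\int_0^1\Big(\frac{Gu}{\partial_yQ}\Big)(\theta,Y(\theta,s))\,ds .$$
The integrand is a unit in $\mathcal B^{r+2}$. By Lemma B.2, its average is a unit in $\mathcal B^r$. ∎

## C Proof of Theorem 2.6

### Idea of proof

We parametrize the weights with the radius as first coordinate. A critical sequence then converges to an ordinary critical point of a $C^r$ function, either on a cube or on its face at infinity. Moving the target along a line $f+\lambda g$ changes the risk affinely in $\lambda$, up to a constant. If two critical points have equal risk but different correlation with $g$, then $\lambda$ is a critical value of a quotient of two $C^r$ functions. By Sard's theorem this happens only for a null set of $\lambda$.

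**Lemma C.1.** *If $\|\mathcal N_{\theta_j}\|$ is bounded, then a subsequence of $(\mathcal N_{\theta_j})$ converges to a definable function in $L^2(\mu)$. The convergence holds $\mu$-almost everywhere, weakly in $L^2(\mu)$, and in $L^q(\mu)$ for all $q\in[1,2)$.*

*Proof.* Argue componentwise. Let $I$ be an open cube containing the support of $\mu$. On lines parallel to the axes, $\arctan\mathcal N_\theta$ has a uniformly bounded number of intervals of monotonicity. These functions are therefore bounded in $W^{1,1}(I)$, and hence precompact in $L^1(I)$.

So a subsequence of $(\mathcal N_{\theta_j})$ converges almost everywhere in $[-\infty,\infty]$. Its limit $h$ lies in $L^2(\mu)$ by Fatou's lemma. The $L^2$ bound gives convergence in $L^q(\mu)$ and weak convergence in $L^2(\mu)$.

Let $\theta^*$ be the class of this subsequence in a nonprincipal ultrapower. By [19], the real points of a set definable in an elementary extension of $\mathcal S$ form a definable set. Thus $\{(x,y)\in\mathbb R^{n+1}:\mathcal N_{\theta^*}(x)<y\}$ is definable. For almost every $x$, the infimum of its fiber is $h(x)$. ∎

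**Lemma C.2 (Smooth models).** *Let $X\subseteq\mathbb R^d$ be definable. Let $F\colon\mathbb R^d\to\mathbb R^s$ be $C^1$, and assume that the components of $F|_X$ belong to $\mathcal B^{r+1}(X)$. Then there are finitely many $C^r$ maps $h_i\colon\mathbb R^{k_i}\to\mathbb R^s$, with $k_i\le d+1$, that have the following property. If $\xi\in\mathbb R^s$ and $\theta_j\in X$ satisfy*
$$F(\theta_j)\to z\qquad\text{and}\qquad(1+|\theta_j|)\,|\nabla(\xi\cdot F)(\theta_j)|\to0,$$
*then there are $i$ and $p$ with $h_i(p)=z$ and $\nabla(\xi\cdot h_i)(p)=0$.*

*Proof.* Write $F|_X=U\circ\Phi$. Embed $X$ in $(0,1)^{1+d}$ by
$$\theta\mapsto\Big(\frac1{2+|\theta|},\ \frac12\mathbf 1+\frac{\theta}{2(2+|\theta|)}\Big),\qquad\mathbf 1=(1,\dots,1).$$
Apply (F3) of order $r+1$ to the image and to the rescaled map $\Phi$. A chart $(\varphi_0,\varphi)$ gives the $C^{r+1}$ map
$$\vartheta=(2\varphi-\mathbf 1)/\varphi_0$$
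into $X$, and $1/\varphi_0=2+|\vartheta|$. The map $F\circ\vartheta=U\circ\Phi\circ\vartheta$ has bounded derivatives up to order $r+1$, so it has a $C^r$ extension $h$. Our list consists of all these maps $h$ and, when the first coordinate $p^0$ of the chart ranges over an interval, their restrictions to $\{p^0=0\}$.

Given $(\theta_j)$, pass to a subsequence such that $\theta_j=\vartheta(p_j)$ in a single chart, $p_j\to p$, and $|\theta_j|$ converges in $[0,\infty]$. Then $h(p)=z$.

If $(\theta_j)$ is bounded, then so is $D\vartheta(p_j)$, and the chain rule gives $\nabla(\xi\cdot h)(p)=0$.

If $|\theta_j|\to\infty$, then $\varphi_0(p_j)\to0$. Since $\varphi_0$ is a positive increasing function of $p^0$ alone, this coordinate ranges over an interval and $p$ lies on $\{p^0=0\}$. The derivatives of $\vartheta$ in all other coordinates are $O(1/\varphi_0)=O(1+|\vartheta|)$. Hence $p$ is critical for the restriction of $\xi\cdot h$ to $\{p^0=0\}$. ∎

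**Lemma C.3.** *There are definable sets $X_1\subseteq X_2\subseteq\dots\subseteq\mathbb R^d$ with the following properties. Every set on which $\|\mathcal N_\theta\|$ is bounded lies in some $X_R$. For all regular $g$ and all $r$ and $R$, the functions $\langle\mathcal N_\theta,g\rangle$ and $\mathcal L_g(\theta)$ belong to $\mathcal B^r(X_R)$.*

*Proof.* On a cube containing the support of $p_0$, the function $p_1$ is a unit, and the components of $g$ belong to every $\mathcal B^r$. By Theorem 3.2, $\|\mathcal N_\theta\|^2$ is prepared. Fix one representation $\|\mathcal N_\theta\|^2=Gu$ and put $X_R=\{G\le R\}$. This gives the first property, and $\|\mathcal N_\theta\|$ is bounded on each $X_R$.

Choose $C$ so that each component $g^i+C$ is a unit on the cube. Then $\langle\mathcal N_\theta,g\rangle$ is a linear combination of the integrals $\int(\mathcal N^i_\theta)^\pm(g^i+C)\,d\mu$ and $\int(\mathcal N^i_\theta)^\pm\,d\mu$. These are prepared by Theorem 3.2, and they are bounded on $X_R$. A bounded prepared function has a bounded definable factor, so it belongs to $\mathcal B^r$. Finally, $\mathcal L_g=\|\mathcal N_\theta\|^2-2\langle\mathcal N_\theta,g\rangle+\|g\|^2$. ∎

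For regular $g$, let $\mathcal E_g$ be the set of $f\in L^2(\mu)$ for which $\mathcal L_f$ has two critical sequences with the same value, along which $\langle\mathcal N_\theta,g\rangle$ converges to different limits.

**Lemma C.4.** *The set $\mathcal E_g$ is Borel in $L^2(\mu)$. For regular $f$, the set $\{\lambda\in\mathbb R:f+\lambda g\in\mathcal E_g\}$ has Lebesgue measure zero.*

*Proof.* Put $\varrho_f(\theta)=(1+|\theta|)|\nabla\mathcal L_f(\theta)|$. Passing to subsequences shows that $f\in\mathcal E_g$ if and only if there is $k\in\mathbb N$ such that for every $j\in\mathbb N$ there are $\theta,\theta'$ with
$$\mathcal L_f(\theta)<k,\qquad|\langle\mathcal N_\theta-\mathcal N_{\theta'},g\rangle|>\tfrac1k,\qquad|\mathcal L_f(\theta)-\mathcal L_f(\theta')|+\varrho_f(\theta)+\varrho_f(\theta')<\tfrac1j .$$
These conditions are open in $f$, so $\mathcal E_g$ is Borel.

Now let $f$ be regular. We have
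$$\mathcal L_{f+\lambda g}(\theta)=\mathcal L_f(\theta)-2\lambda\langle\mathcal N_\theta,g\rangle+\big(\|f+\lambda g\|^2-\|f\|^2\big).$$
For each $R$, apply Lemma C.2 with $r=2d+2$ to $F=(\mathcal L_f,\,2\langle\mathcal N_\theta,g\rangle)$ on $X_R$. Altogether we obtain countably many $C^r$ maps $h_i=(a_i,b_i)$, none of which depends on $\lambda$.

Let $f+\lambda g\in\mathcal E_g$. Both critical sequences have bounded $\|\mathcal N_\theta\|$, so they lie in some $X_R$. Taking $\xi=(1,-\lambda)$ in Lemma C.2 gives indices $i,j$ and points $p,p'$ with $b_i(p)\ne b_j(p')$ and
$$a_i(p)-\lambda b_i(p)=a_j(p')-\lambda b_j(p'),\qquad\nabla(a_i-\lambda b_i)(p)=0,\qquad\nabla(a_j-\lambda b_j)(p')=0 .$$
Consider the $C^r$ function
$$\Lambda_{ij}(p,p')=\frac{a_i(p)-a_j(p')}{b_i(p)-b_j(p')}$$
on the open set where its denominator is nonzero. The three identities say that $\Lambda_{ij}(p,p')=\lambda$ and $\nabla\Lambda_{ij}(p,p')=0$. The domain has dimension at most $2d+2=r$. By Sard's theorem, the critical values of each $\Lambda_{ij}$ form a null set. ∎

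*Proof of Theorem 2.6.* Let $f$ be regular. By Lemmas C.2 and C.3, for every $r$ the set $K(\mathcal L_f)$ is covered by the critical values of countably many $C^r$ functions of at most $d+1$ variables. By [13, 3.4.3], its Hausdorff dimension is at most $(d+1)/r$. Hence the dimension is zero.

Let $f$ be a random target, and fix $k$. Condition on all $\xi_j$ with $j\ne k$. Then $f-\xi_kg_k$ is almost surely a fixed regular function, and $\xi_k$ has a density. Lemma C.4 and Fubini's theorem give $\mathbb P(f\in\mathcal E_{g_k})=0$. So almost surely $f$ lies in none of the sets $\mathcal E_{g_k}$. Fix such an $f$.

Let $c\in K(\mathcal L_f)$. By Lemma C.1, every critical sequence with value $c$ has a subsequence along which $\mathcal N_\theta$ converges, weakly in $L^2(\mu)$ and in $L^q(\mu)$, to a definable function. Any two such limits have the same inner product with every $g_k$, so they coincide. Call the common limit $\mathcal N^c$. Subsequences of critical sequences are critical, so (i) follows.

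For (ii), take $E$ from Lemma A.1. Then $c\in K(\mathcal L_f)$, and (i) gives convergence outside $E$. Since $E$ has density zero and $\|\mathcal N_{\Theta(t)}\|$ is bounded, the time averages converge to the same limit. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

### Idea of proof

The function $\log F$ is a definable function $v$ plus a $C^1$ function of a bounded definable map $\Phi$. Along a definable curve, $\Phi$ has finite variation, whereas $v$ must vary by an infinite amount for $F$ to approach zero. Near level zero the derivative of $v$ therefore dominates the nondefinable term.

*Proof of Theorem 3.3.* Write $F=Gu$ as in Definition 3.1, with $r=1$. On the definable set $X=\{F>0\}=\{G>0\}$ we have $\log F=v+W\circ\Phi$, where $v=\log G$, the function $W$ is $C^1$, and $\Phi$ is bounded and definable. Append the components of $\theta/(1+|\theta|)$ to $\Phi$.

Partition $X$ into finitely many $C^1$ cells on which $v$ and $\Phi$ are $C^1$. There is a constant $C$ such that, for all $\theta\in X$ and all $\xi$ tangent at $\theta$ to its cell,
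$$|\log F-v|\le C,\qquad|d\log F(\xi)-dv(\xi)|\le C|d\Phi(\xi)|,\qquad|\xi|\le(1+|\theta|)^2|d\Phi(\xi)|.\tag{1}$$

**(i)** Let $\rho(\theta)\ge0$ be the least number such that $|dv(\xi)|\le\rho(\theta)|d\Phi(\xi)|$ for all tangent $\xi$. The function $\rho$ is definable. Evaluating (1) at an extremal $\xi$ gives
$$(1+|\theta|)^2\,\frac{|\nabla F(\theta)|}{F(\theta)}\ge\rho(\theta)-C.\tag{2}$$
On cells of dimension zero, $\rho=0$ and (2) is trivial.

If $v$ is bounded below, then (i) is vacuous for small $\varepsilon$. Otherwise, definable choice gives a curve $\gamma(s)\in X$, defined for all sufficiently negative $s$, with
$$v(\gamma(s))=s,\qquad\rho(\gamma(s))\le1+\inf_{\{v=s\}}\rho .$$
Near $-\infty$, the curve is $C^1$, stays in one cell, and makes each $\Phi_i\circ\gamma$ monotone. Hence $\omega=\sum_i|(\Phi_i\circ\gamma)'|$ is integrable at $-\infty$ and has a definable primitive. Moreover,
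$$1=dv(\gamma')\le\rho(\gamma)\,\omega .$$
So $\omega$ is positive. Being definable and integrable, it is increasing near $-\infty$ with limit $0$.

Whenever $F(\theta)>0$ is small enough, we therefore have $\rho(\theta)\ge1/\omega(v(\theta))-1$, and (1) and (2) give
$$(1+|\theta|)^2\,\frac{|\nabla F(\theta)|}{F(\theta)}\ge\frac1{2\,\omega(v(\theta))}\ge\frac1{2\,\omega(\log F(\theta)+C)} .$$
This is (i) with $\chi(c)=2\int_{-\infty}^{\log c+C}\omega(s)\,ds$.

**(ii)** By (i), there are no critical points with small positive value. It remains to treat critical sequences with $|\theta_j|\to\infty$ and value $c>0$. By (1), such a sequence eventually lies in the definable set
$$Z=\big\{\theta\in X\setminus\{0\}:\ |dv(\xi)|\le C|d\Phi(\xi)|+|\xi|/|\theta|\ \text{ for all tangent }\xi\big\}.$$
Put $V_R=v(Z\cap\{|\theta|=R\})$. For $s\in V_R$, choose $\gamma_R(s)\in Z$, definably in $(R,s)$, with $|\gamma_R(s)|=R$ and $v(\gamma_R(s))=s$.

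Up to finitely many points, $V_R$ splits into intervals on which $\gamma_R$ is $C^1$ and stays in one cell, and on which all components of $\Phi\circ\gamma_R$ and $\gamma_R/R$ are monotone. The number of intervals is bounded independently of $R$. On each of them,
$$1\le C|(\Phi\circ\gamma_R)'|+|\gamma_R'|/R .$$
Integrating shows that $V_R$ has measure at most a constant $C'$ independent of $R$. So every point of $V_R$ lies within $C'$ of the finite set $\partial V_R$.

For large $R$, the set $\partial V_R$ is enumerated by definable functions $e_1(R),\dots,e_k(R)$. Each has a limit in $[-\infty,\infty]$ as $R\to\infty$. Since $|v(\theta_j)-\log F(\theta_j)|\le C$, the number $\log c$ lies within $C+C'$ of one of the finite limits. Thus $c$ is bounded away from zero, and (ii) holds after decreasing $\varepsilon$.

**(iii)** By Proposition 2.4(i), Lemma A.1 and (ii), we have $F(\Theta(t))\to0$. If $F(\Theta(t))$ vanishes at a finite time, the flow is constant from then on. Otherwise, (i) gives for large $t$
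$$\frac{|\Theta'(t)|}{(1+|\Theta(t)|)^2}\le-\frac d{dt}\chi(F(\Theta(t))).$$
The left side is therefore integrable, and $1/(1+|\Theta(t)|)$ converges. If its limit is zero, then $|\Theta(t)|\to\infty$. If its limit is positive, then $\Theta$ has finite length and converges to a zero of $F$. ∎

*Proof of Corollary 3.4.* If $\inf\mathcal L_f>0$, take $\varepsilon=\inf\mathcal L_f$. Otherwise $f$ is an $L^2$ limit of networks, so by Lemma C.1 it has a definable representative. Then $|\mathcal N_\theta(x)-f(x)|^2p_0(x)p_1(x)$ is prepared. By Theorem 3.2, so is $\mathcal L_f$, and Theorem 3.3(ii) provides $\varepsilon$. The statement about descent paths follows from Lemma A.1. ∎
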